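# Sharp Horizon-Free Error Bounds for Nested Particle Filters in Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inside-Out SMC² trains experimental design policies by sampling from a distribution that depends on the number $M$ of inner particles. This distribution is known to be consistent as $M\to\infty$, under boundedness conditions and without a rate. In this paper, we determine the size of its error. For dynamics with additive Gaussian noise, a bounded signal per experiment and sufficiently contracting moves, the worst-case total variation error has exact order $\min\{1,e^{\eta I}/M\}$. Here $\eta\in(0,1)$ is the tempering parameter and $I$ bounds the risk-sensitive information gain. There is no further dependence on the number of experiments, the parameter dimension or the policy. The lower bound holds even if every move is an exact posterior draw. We also prove consistency in total variation for every model whose target exists, when $\eta\le1$.

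## 1. Introduction

Bayesian experimental design ranks experiments by their expected information gain (EIG) about an unknown parameter (Lindley, 1956). For a sequence of experiments, one can train a policy in advance that maps past outcomes to the next design. Training requires the marginal likelihood of simulated outcomes, which must itself be estimated. Contrastive estimators do this with prior samples, and need a number of them that is exponential in the EIG (Foster et al., 2021).

Iqbal et al. (2024a) proposed an alternative for dynamical systems. They exponentiate the information reward with a tempering parameter $\eta$, obtaining a distribution $\Gamma$ on trajectories. Their algorithm, Inside-Out SMC², samples trajectories with an outer particle filter and tracks the posterior along each one with $M$ inner particles. The outer filter therefore targets an approximation $\Gamma^M$, and adding outer particles does not remove the discrepancy. Their Proposition 2 states that expectations of bounded functions under $\Gamma^M$ converge to those under $\Gamma$. It assumes positive, bounded and dominated transition densities, and is proved with resampling at every step. It does not say how large $M$ must be.

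In this work, we first remove those conditions and strengthen the convergence to total variation (Proposition 1). Our main result (Theorem 3) then shows, for the Gaussian-noise models of Section 4, that

$$\|\Gamma^M-\Gamma\|_{\mathrm{TV}}\le \frac CM\Big(1+\frac{e^{\eta \mathcal I^\star}-1}{\eta}\Big),$$

where $\mathcal I^\star$ is the largest risk-sensitive information gain remaining after any history. Neither $C$ nor the contraction required of the moves depends on the horizon. Finally, we show that the exponential factor is necessary (Theorem 4). Thus the exponential cost of contrastive estimation persists in the worst case, with its exponent multiplied by $\eta$.

## 2. Problem Statement

We follow the setting of Iqbal et al. (2024a). The parameter $\theta\in\Theta$ has prior $\nu_0$. Let $z_0=x_0$ and $z_t=(x_t,\xi_{t-1})$ for $1\le t\le T$. The design $\xi_{t-1}$ is drawn from a policy $\pi_\phi(\cdot\mid z_{0:t-1})$, and the outcome $x_t$ has density

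$$f_t(\theta):=f(x_t\mid z_{0:t-1},\xi_{t-1},\theta).$$

We allow dependence on the whole history, so noise-free state coordinates can be omitted from $x_t$. Write $\nu_t$ for the posterior given $z_{0:t}$, and set

$$p_t=\nu_{t-1}(f_t),\qquad L_t=\prod_{s\le t}p_s,\qquad \lambda_t(dz_{0:t})=p(dx_0)\prod_{s\le t}\pi_\phi(d\xi_{s-1}\mid z_{0:s-1})\,dx_s .$$

The marginal law of the trajectory $z=z_{0:T}$ is $L_T\lambda_T$. As in the original consistency result, the stage reward is $r_t=-\log p_t$ and the potential is $e^{\eta r_t}$. With $\alpha:=1-\eta$, the intended target is

$$\Gamma(dz,d\theta)=Z^{-1}L_T^{\alpha}\,\lambda_T(dz)\,\nu_T(d\theta).\tag{1}$$

The training objective is $\eta^{-1}\log Z$. We use the convention $0^\alpha=0$, also when $\alpha=0$.

The inner filter is iterated batch importance sampling (Chopin, 2002). It starts from the empirical measure $\hat\nu_0$ of $M$ independent prior draws. At time $t$ it computes $\hat p_t=\hat\nu_{t-1}(f_t)$ and reweights the particles by $f_t$. It may then resample multinomially and move each particle independently with a $\nu_t$-invariant kernel $Q_t$, determined by $z_{0:t}$. The resulting weighted empirical measure is $\hat\nu_t$.

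The outer filter proposes $x_t$ from $\hat p_t$ and weights it by $\hat p_t^{-\eta}$. Let $\hat L_t=\prod_{s\le t}\hat p_s$, and let $\mathbb E_z$ denote expectation over the inner filter run on a fixed trajectory. The target of the outer filter, as a law of $(z,\theta)$, is

$$\Gamma^M(dz,d\theta)=(Z^M)^{-1}\lambda_T(dz)\,\mathbb E_z\big[\hat L_T^{\alpha}\,\hat\nu_T(d\theta)\big].\tag{2}$$

Taking total variation to be the supremum over events, we study

$$\mathcal E_M:=\max\big\{\|\Gamma^M-\Gamma\|_{\mathrm{TV}},\ |Z^M/Z-1|\big\}.$$

## 3. The Target Error as a Fractional Moment

Put $W_t=\hat L_t/L_t$. For a test function $\psi(z,\theta)$, define

$$d_M(z,\psi)=\mathbb E_z\big[W_T^\alpha\,\hat\nu_T(\psi(z,\cdot))\big]-\nu_T(\psi(z,\cdot)).$$

Comparing (1) and (2) gives $(Z^M/Z)\Gamma^M(\psi)-\Gamma(\psi)=\int d_M\,d\Gamma$. Hence

$$\mathcal E_M\le\delta_M:=\sup_{|\psi|\le1}\int|d_M(z,\psi)|\,\Gamma(dz).\tag{3}$$

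Indeed, $\psi=1$ gives $|Z^M/Z-1|\le\delta_M$, and then $|\Gamma^M(\psi)-\Gamma(\psi)|\le2\delta_M$ whenever $|\psi|\le1$.

With fixed resampling times, $W_T\hat\nu_T$ is unbiased for $\nu_T$. The error is therefore caused by the power $\alpha$, and can be controlled by first moments when $0\le\alpha<1$.

**Proposition 1 (Consistency for every model).** *Let $0<\eta\le1$ and $Z<\infty$. For any invariant kernels, and any rule that decides when to resample from the particle history so far, $\mathcal E_M\to0$ as $M\to\infty$.*

The proof is in Appendix A. It covers the effective sample size rule used in practice.

The range of $\eta$ cannot be enlarged, even for positive densities on a finite outcome space. Take $T=1$, a Bernoulli$(\theta)$ outcome, and $\theta=e^{-1/U}$ with $U$ uniform on $(0,1)$. Then $Z<\infty$. All particles lie below $u<1/e$ with probability $(\log(1/u))^{-M}$. For $\eta>1$ this gives $Z^M\ge u^{1-\eta}(\log(1/u))^{-M}$, and letting $u\downarrow0$ shows that $Z^M=\infty$ for every $M$.

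## 4. The Number of Inner Particles

From now on we resample at every step and consider additive Gaussian noise. After whitening,

$$f_t(\theta)=\mathsf n(x_t-m_t(\theta)),$$

where $\mathsf n$ is the standard normal density on $\mathbb R^n$. The drift $m_t$ is any measurable function of $(z_{0:t-1},\xi_{t-1},\theta)$. Here $Z=\infty$ for $\eta\ge1$, so we take $0<\eta<1$.

### 4.1. The Remaining Information

Let $c_\alpha=\int\mathsf n(y)^\alpha dy$ and $r^\circ=\eta^{-1}\log c_\alpha$. This is the risk-sensitive reward of an experiment that reveals nothing about $\theta$. Define

$$\mathcal I^\star=\sup_{0\le t\le T}\ \sup_{z_{0:t}}\ \frac1\eta\log\mathbb E\Big[\exp\Big\{\eta\sum_{s=t+1}^T(r_s-r^\circ)\Big\}\,\Big|\,z_{0:t}\Big],\tag{4}$$

with the expectation under the marginal trajectory law. The quantity being maximized is the centered training objective for the remaining experiments. It equals Sibson's (1969) mutual information of order $1/\alpha$ between $\theta\sim\nu_t$ and the remaining trajectory, in the system with noise covariance $\alpha^{-1}\mathrm{Id}$.

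**Proposition 2.** *Suppose $\Theta$ is partitioned into $K$ measurable sets, each of whose images under $m_t$ has diameter at most $\varepsilon$, for every time, history and design. Then $\mathcal I^\star\le\log K+T\varepsilon^2/2$.*

The proof is in Appendix B.

### 4.2. A Horizon-Free Upper Bound

Let $D_t=m_t-\nu_{t-1}(m_t)$ and $v_t=\nu_{t-1}(|D_t|^2)$. Let $\rho_t$ be the norm of $Q_t$ on mean-zero functions in $L^2(\nu_t)$. We consider two alternative properties of a trajectory, with constants $B,\rho_0>0$.

**Assumption 1 (Bounded signal).** For all $t\le T$, we have $\sup_\theta|D_t(\theta)|\le B$ and $\rho_t\le\rho_0$.

**Assumption 2 (Unbounded signal).** For all $t\le T$, we have $\nu_{t-1}\big(|D_t|^2e^{2|D_t|^2/\alpha}\big)\le Bv_t$ and $\rho_t^2\le p_t/(4\mathsf n(0))$.

**Theorem 3 (Error of the target distribution).** *Fix $B$, $n$ and $\bar\eta<1$. There are $C,\rho_0>0$, depending only on these numbers, with the following property. Let $0<\eta\le\bar\eta$ and $\mathcal I^\star<\infty$, and let $\mathcal R$ be the set of trajectories satisfying Assumption 1 or Assumption 2. For all $T,M\ge1$,*

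$$\mathcal E_M\le\frac CM\Big(1+\frac{e^{\eta\mathcal I^\star}-1}{\eta}\Big)+2\,\Gamma(\mathcal R^c).\tag{5}$$

The proof is in Appendix C.

If $Q_t$ consists of $k$ steps of a reversible kernel with absolute spectral gap at least $\mathsf g$, then $\rho_t\le e^{-\mathsf gk}$. Assumption 1 then needs only $k\ge\mathsf g^{-1}\log(1/\rho_0)$ moves, regardless of $T$, $M$ and the desired accuracy. Assumption 2 allows unbounded drifts in exchange for more moves after surprising outcomes.

The theorem also controls policy optimization. Jensen's inequality gives $Z^M\le Z$. If (5) is at most $\delta<1$ throughout a class of policies, a maximizer of $Z^M$ therefore loses at most $-\eta^{-1}\log(1-\delta)$ in the exact training objective.

### 4.3. A Matching Lower Bound

**Theorem 4.** *Fix $\eta\in(0,1)$ and $B>0$. There is $c>0$ such that, for every $I\ge\log2$, some model, horizon and policy satisfy $\sup_\theta|D_t|\le B$ everywhere, $\mathcal I^\star\le I$, and the following.*

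*(i) With exact moves $Q_t(\theta,\cdot)=\nu_t$, for every $M\ge1$,*
$$\|\Gamma^M-\Gamma\|_{\mathrm{TV}}\ge c\min\{1,e^{\eta I}/M\}.$$

*(ii) With any invariant kernels that do not depend on $M$,*
$$\liminf_{M\to\infty}M\|\Gamma^M-\Gamma\|_{\mathrm{TV}}\ge c\,e^{\eta I}.$$

The proof is in Appendix D. It uses a policy that tests $K\approx e^I$ hypotheses in turn. The power $\alpha$ in (1) inflates the noise, whereas the posterior is computed with the nominal noise. A false hypothesis then briefly becomes the most probable one with probability of order $K^{-\alpha}$. There are of order $K^\eta$ such false alarms, and each costs the inner filter order $1/M$.

Fix $\eta$, $B$ and $n$. Let $\mathcal C(I)$ contain all horizons, parameter spaces, priors, drifts, policies and kernels for which $\mathcal I^\star\le I$ and Assumption 1 holds on every trajectory. The two theorems give, uniformly in $I\ge\log2$ and $M\ge1$,

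$$\sup_{\mathcal C(I)}\|\Gamma^M-\Gamma\|_{\mathrm{TV}}\asymp\min\Big\{1,\frac{e^{\eta I}}M\Big\}.$$

## 5. Related Work

The closest result is Proposition 2 of Iqbal et al. (2024a). Iqbal et al. (2024b) prove consistency for a variant that jitters the particles, and name non-asymptotic bounds as future work. Pérez-Vieites et al. (2025) prove consistency of a nested EIG estimator for partially observed systems. None of these results gives a rate for the target. Ordinary SMC² (Chopin et al., 2013) has no target error because its likelihood estimate enters linearly, as in the pseudo-marginal method of Andrieu and Roberts (2009).

Finite-sample bounds for a single particle system are given by Cérou et al. (2011), Schweizer (2012), Marion et al. (2023) and Le Fay et al. (2026), among others. In the last two works, the sufficient numbers of particles and moves for a standard sampler on a general sequence grow with its length. Dai et al. (2022) express the variance under exact moves through successive $\chi^2$ divergences. These works fix the sequence of distributions. Here the sequence is random and drawn from a tilted law, which is the source of the factor $e^{\eta I}$.

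Our proofs use the martingale decomposition of Del Moral (2004), and propagator estimates in the spirit of Schweizer (2012). Proposition 2 is a covering argument of the kind used by Yang and Barron (1999). The false alarm estimate uses Wald's (1947) change of measure, and the poor behavior of posteriors under misspecified noise is familiar from Grünwald and van Ommen (2017). Abdulsamad et al. (2026) use Sibson's information, at orders below one, as a robust design criterion.

## 6. Examples

### 6.1. Finite and Lipschitz Models

Suppose Assumption 1 holds everywhere. If $|\Theta|=K$, Proposition 2 and Theorem 3 give $\mathcal E_M=O(K^\eta/M)$ for fixed $\eta$, uniformly over horizons and policies.

Suppose instead that $\Theta\subset\mathbb R^d$ is bounded and the drifts are uniformly Lipschitz in $\theta$. Taking $\varepsilon=T^{-1/2}$ gives $\mathcal I^\star\le\frac d2\log T+O(1)$, and hence $\mathcal E_M=O(T^{\eta d/2}/M)$.

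### 6.2. Conditionally Linear Models

Let $m_t(\theta)=H_t\theta$ with a nondegenerate Gaussian prior, and let $P_t$ be the posterior covariance. Then $D_t$ is Gaussian with covariance $H_tP_{t-1}H_t^\top$. If this matrix has norm at most $\alpha/8$, the moment condition in Assumption 2 holds with $B=2^{1+n/2}$. Also,

$$c_\alpha^{-1}\int p_t^\alpha\,dx_t=(\det P_{t-1}/\det P_t)^{\eta/2}.$$

These factors telescope, so $\mathcal I^\star$ is at most the largest realized information gain, $\sup_z\frac12\log(\det P_0/\det P_T)$.

## 7. Discussion and Limitations

We have shown that information, rather than the number of experiments, determines the worst-case target error of Inside-Out SMC².

*Tempering.* Iqbal et al. (2024a) leave the choice of $\eta$ open. Our results quantify its effect on the inner filter. If $\eta\le1/\mathcal I^\star$, the first term of (5) is at most $C(1+2\mathcal I^\star)/M$, so a number of particles linear in the information suffices. For fixed $\eta$, exponentially many can be necessary. We do not claim sharp constants as $\eta\downarrow0$.

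*Assumptions.* Some control of both the signal and the moves is needed in (5). For one experiment with $K$ equally likely means, $Z/c_\alpha\to K^\eta$ as their separation grows, whereas subadditivity gives $Z^M/c_\alpha\le M^\eta$. Order $K$ particles are then necessary. With identity kernels and fixed $M$, a long uninformative initial phase makes all particles coincide with probability tending to one. Then $Z^M/c_\alpha^T\to1$, even if a fixed informative phase follows.

*Scope.* Like the original consistency result, ours concern the reward $-\log p_t$ and kernels determined by the trajectory. They do not cover proposal covariances estimated from the current particles, or the sampling error of the outer filter.

## A. Proof of Proposition 1

Throughout the appendices, $G_t=f_t/p_t=d\nu_t/d\nu_{t-1}$.

Fix $z$ with $0<L_t<\infty$ for all $t$. Put $\hat\gamma_t=W_t\hat\nu_t$, taken to be zero once all weights vanish. First suppose the resampling times are fixed. Let $Q'_t=Q_t$ at those times and $Q'_t=\mathrm{Id}$ otherwise.

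For $|\psi|\le1$, given the particles up to time $t-1$, the variable $\hat\gamma_t(\psi)$ has mean $\hat\gamma_{t-1}(G_tQ'_t\psi)$ and standard deviation at most $W_t/\sqrt M$. Since $\nu_{t-1}(G_tQ'_t\psi)=\nu_t(\psi)$, induction gives $\mathbb E_z\hat\gamma_t=\nu_t$ and $\mathbb E_zW_t=1$.

Let $e_t=\sup_{|\psi|\le1}\mathbb E_z|\hat\gamma_t(\psi)-\nu_t(\psi)|\le2$. Then $e_0\le M^{-1/2}$. Truncating $G_t$ at any $k>0$ gives

$$e_t\le k\,e_{t-1}+2\nu_{t-1}\big((G_t-k)_+\big)+M^{-1/2}.$$

Letting $M\to\infty$ and then $k\to\infty$ shows inductively that $e_T\to0$. Because $w^\alpha$ lies between $w$ and $1$,

$$\mathbb E_z|W_T^\alpha\hat\nu_T(\psi)-\nu_T(\psi)|\le\mathbb E_z|W_T-1|+\mathbb E_z|\hat\gamma_T(\psi)-\nu_T(\psi)|\le2e_T .$$

Now consider an adaptive rule. Restricted to the event that it selects a given schedule, the law of the particle history is dominated by the law under that fixed schedule. Summing over the $2^T$ schedules shows that $\sup_{|\psi|\le1}|d_M(z,\psi)|$ is at most $2^{T+2}$ and tends to zero.

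The remaining trajectories carry no mass under either target. Indeed, $L_t<\infty$ almost everywhere because $\int L_t\,d\lambda_t=1$. If $L_t$ first vanishes at time $t$, unbiasedness at time $t-1$ gives $\hat L_t=0$ almost surely under each schedule, and hence under the adaptive rule.

Choose $\psi_M$ within $1/M$ of the supremum in (3). Dominated convergence gives $\int|d_M(z,\psi_M)|\,\Gamma(dz)\to0$. ∎

## B. Proof of Proposition 2

We first establish one-step estimates that are also used in Appendix C. Write

$$\bar dx=dx/c_\alpha,\qquad\bar\lambda_t=c_\alpha^{-t}\lambda_t,\qquad\bar Z_t=\int L_t^\alpha\,d\bar\lambda_t .$$

Then $\bar Z_0=1$, and $\mathsf n(y)^\alpha\bar dy$ is the law $\mathcal N(0,\alpha^{-1}\mathrm{Id})$. Definition (4) becomes

$$e^{\eta\mathcal I^\star}=\sup_{t,z_{0:t}}\int(L_T/L_t)^\alpha\,\bar\lambda_T(dz_{t+1:T}\mid z_{0:t}).\tag{6}$$

Put $y_t=x_t-\nu_{t-1}(m_t)$ and

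$$b_t=e^{2B|y_t|+B^2},\qquad\chi_t^2=\nu_{t-1}\big((G_t-1)^2\big),\qquad J_t=\int p_t^\alpha\,\bar dx_t-1 .$$

**Lemma 5.** *There is $\kappa\ge1$, depending only on $B,n,\bar\eta$, such that the following hold for $\eta\le\bar\eta$ and every $(z_{0:t-1},\xi_{t-1})$.*

*(a) $J_t\ge0$. If $|D_t|\le\varepsilon$ almost surely under $\nu_{t-1}$, then $1+J_t\le e^{\eta\varepsilon^2/2}$.*

*(b) If $\sup|D_t|\le B$, then $G_t\le b_t$ and*
$$\int p_t^\alpha b_t^3\,\bar dx_t\le\kappa,\qquad\int p_t^\alpha b_t^3\chi_t^2\,\bar dx_t\le\kappa J_t/\eta .$$

*(c) If the moment condition of Assumption 2 holds at time $t$, then $\int p_t^\alpha\chi_t^2\,\bar dx_t\le\kappa J_t/\eta$.*

*Proof.* Drop time indices and write $\nu=\nu_{t-1}$. Let $U=y\cdot D-|D|^2/2$, so that $f=\mathsf n(y)e^U$. With $\mathbb E_y$ denoting expectation over $y\sim\mathcal N(0,\alpha^{-1}\mathrm{Id})$, for any $g\ge0$,

$$\int p^\alpha g\,\bar dx=\mathbb E_y[\nu(e^U)^\alpha g],\qquad\chi^2\le\frac{\nu((e^U-1)^2)}{\nu(e^U)^2}.\tag{7}$$

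Since $\mathbb E_ye^U=e^{\eta|D|^2/(2\alpha)}$, Jensen's inequality gives the upper bound in (a).

For a lower bound, put $q_\theta=f(\theta)^\alpha/c_\alpha$, $\bar q=\nu(q_\theta)$ and $w_\theta=q_\theta/\bar q$. Jensen's inequality under the probability measure $w\nu$ gives

$$p^\alpha/c_\alpha=\bar q\,\nu(w\,w^{\eta/\alpha})^\alpha\ge\bar q\,e^{\eta\nu(w\log w)}\ge\bar q\,\big(1+\eta\,\nu(w\log w)\big).$$

Thus $J\ge\eta\,\nu(\mathrm{KL}(q_\theta\|\bar q))\ge0$, which completes (a).

Let $\theta,\theta'$ be independent draws from $\nu$, and let $X=\alpha|D(\theta)-D(\theta')|^2/8$. The inequality $\mathrm{KL}(q\|q')\ge\int(\sqrt q-\sqrt{q'})^2$ and the triangle inequality give

$$\frac J\eta\ge\frac14\,\mathbb E\int(\sqrt{q_\theta}-\sqrt{q_{\theta'}})^2=\frac12\,\mathbb E[1-e^{-X}]\ge\frac12\,\mathbb E\frac X{1+X}\ge\frac{(\mathbb EX)^2}{2(\mathbb EX+\mathbb EX^2)}.$$

The last step is Cauchy–Schwarz, and the case $v=0$ is trivial. Here $\mathbb EX=\alpha v/4$ and $\mathbb EX^2\le\nu(|D|^4)/4$. We have $\nu(|D|^4)\le B^2v$ in case (b), and $\nu(|D|^4)\le Bv$ in case (c). In both cases,

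$$J\ge c_0\,\eta\,v\tag{8}$$

for some $c_0=c_0(B,\bar\eta)>0$.

In case (b), $e^{|U|}\le b^{1/2}$ and $|U|\le(|y|+B)|D|$. Hence $G\le b$, and (7) gives $\chi^2\le b^2(|y|+B)^2v$. The two integrals are at most $\mathbb E_yb^4$ and $v\,\mathbb E_y[b^6(|y|+B)^2]$. These Gaussian expectations are bounded in terms of $B,n,\bar\eta$, so (8) proves (b).

In case (c), $v^2\le\nu(|D|^4)\le Bv$, so $v\le B$. Also $\nu(e^U)\ge e^{-v/2}$ by Jensen's inequality. Since $\mathbb E_ye^U\ge1$,

$$\mathbb E_y(e^U-1)^2\le e^{2|D|^2/\alpha}-1\le\tfrac2\alpha|D|^2e^{2|D|^2/\alpha}.$$

By (7), $\int p^\alpha\chi^2\,\bar dx\le2\alpha^{-1}Be^Bv$, and (8) proves (c). ∎

*Proof of Proposition 2.* Fix $z_{0:t}$ and let $\Theta_1,\dots,\Theta_K$ be the partition, ignoring cells of zero posterior mass. We have $L_T/L_t=\sum_k\nu_t(\Theta_k)L^{(k)}$, where $L^{(k)}$ is the marginal likelihood of the future under $\nu_t(\cdot\mid\Theta_k)$. Lemma 5(a), applied backwards in time to that model, bounds the integral of $(L^{(k)})^\alpha$ by $e^{\eta T\varepsilon^2/2}$. The claim follows from (6), subadditivity of $u\mapsto u^\alpha$, and $\sum_k\nu_t(\Theta_k)^\alpha\le K^\eta$. ∎

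## C. Proof of Theorem 3

We bound the error on a fixed trajectory, express the bound through the divergences $\chi_t^2$, and then integrate under $\Gamma$.

Write $\|\cdot\|_t$ for the norm of $L^2(\nu_t)$. Define $R_tg=G_tQ_tg$ and $R_{s,t}=R_{s+1}\cdots R_t$, with $R_{t,t}=\mathrm{Id}$. Then $\nu_s(R_{s,t}g)=\nu_t(g)$, so these operators preserve zero means. If $\nu_t(g)=0$, then

$$\|R_tg\|_{t-1}^2=\nu_t\big(G_t(Q_tg)^2\big)\le\|G_t\|_\infty\,\rho_t^2\,\|g\|_t^2 .\tag{9}$$

Note that $G_t\le\mathsf n(0)/p_t$, so each $G_t$ is bounded on a fixed trajectory. Put $h_t=R_{t,T}1-1$, which has mean zero under $\nu_t$.

We also use $\omega(w)=\eta+\alpha w-w^\alpha$. Concavity of $w^\alpha$ and the inequality $w^{-\eta}\ge1-\eta(w-1)$ give

$$0\le\omega(w)\le\eta(w-1)^2 .\tag{10}$$

### C.1. The Error on a Fixed Trajectory

**Lemma 6.** *Fix $z$ and $|\psi|\le1$, and let $\bar\psi=\psi-\nu_T(\psi)$. Then $|d_M(z,\psi)|\le(48S+2S')/M$, where*

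$$S=\sum_{0\le s\le t\le T}\|R_{s,t}h_t\|_s^2,\qquad S'=\sum_{s<T}\|R_{s,T}\bar\psi\|_s^2 .$$

*Proof.* Let $\mathcal F_t$ be generated by the particles up to time $t$. Given $\mathcal F_{t-1}$, the particles at time $t$ are independent with common law

$$\mu_t(g)=\hat\nu_{t-1}(R_tg)/\hat\nu_{t-1}(G_t),\qquad\mu_0=\nu_0 .$$

The variable $W_t$ is $\mathcal F_{t-1}$-measurable. Put $\gamma_t=W_t\mu_t$ and $\epsilon_t=W_t(\hat\nu_t-\mu_t)$. Iterating $\gamma_t(g)=(\gamma_{t-1}+\epsilon_{t-1})(R_tg)$ gives

$$\gamma_t(g)-\nu_t(g)=\sum_{s<t}\epsilon_s(R_{s,t}g).$$

The summands are martingale differences, and $\mathbb E_z\gamma_t=\nu_t$.

Let $A_t=\{\max_{s\le t}W_s\le2\}\in\mathcal F_{t-1}$ and

$$X_t(g)=\sum_{s<t}\mathbf 1_{A_s}\epsilon_s(R_{s,t}g).$$

This equals $\gamma_t(g)-\nu_t(g)$ on $A_{t-1}$. On $A_s$ we have $W_s^2\operatorname{Var}_{\mu_s}(g)\le2\gamma_s((g-\nu_s(g))^2)$. Orthogonality of the summands therefore gives

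$$\mathbb E_zX_t(g)^2\le\frac2M\sum_{s<t}\operatorname{Var}_{\nu_s}(R_{s,t}g).\tag{11}$$

Since $R_{s,t}(1+h_t)=1+h_s$, the process $N_t=X_t(1+h_t)$ is a centered martingale. It satisfies $\mathbb E_zN_T^2\le\frac2M\sum_s\|h_s\|_s^2\le2S/M$.

Write $A=A_T$. On $A_{t-1}$ we have $W_t-1=N_t-X_t(h_t)$. At the first time that $W_t>2$, one of these two terms exceeds $1/2$ in absolute value. Doob's and Chebyshev's inequalities and (11) give

$$\mathbb P_z(A^c)\le4\,\mathbb E_zN_T^2+4\sum_t\mathbb E_zX_t(h_t)^2\le8S/M,$$

where the two terms use the diagonal and off-diagonal parts of $S$, respectively. Write $W=W_T$. As $\mathbb E_zW=1$ and $W=1+N_T$ on $A$, Cauchy–Schwarz gives

$$\mathbb E_z[W;A^c]=\mathbb P_z(A^c)+\mathbb E_z[N_T;A^c]\le12S/M .$$

By unbiasedness, $d_M(z,\psi)=\mathbb E_zY$, where

$$\begin{aligned}Y&=(W^\alpha-W)\mu_T(\psi)+\eta(W-1)\nu_T(\psi)\\&=-\omega(W)\nu_T(\psi)+(W^\alpha-W)\mu_T(\bar\psi).\end{aligned}$$

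Recall that $|W^\alpha-W|\le|W-1|$. The first expression gives $|Y|\le2(W+1)$, so $\mathbb E_z[|Y|;A^c]\le40S/M$. In the second, use (10) and $|\mu_T(\bar\psi)|\le|\gamma_T(\bar\psi)|+2|W-1|$ to get

$$|Y|\le4(W-1)^2+\gamma_T(\bar\psi)^2 .$$

On $A$, the right side is $4N_T^2+X_T(\bar\psi)^2$. By (11), $\mathbb E_z[|Y|;A]\le(8S+2S')/M$. ∎

### C.2. Reduction to One-Step Divergences

For $s<r$, set

$$a_{s,r}=\|R_{s,r-1}(G_r-1)\|_s^2,\qquad\Sigma_r=\sum_{s<r}2^{r-s}a_{s,r}.$$

Telescoping gives $R_{s,t}h_t=\sum_{r>t}R_{s,r-1}(G_r-1)$. By weighted Cauchy–Schwarz, $\|R_{s,t}h_t\|_s^2\le2^{-(t-s)}\sum_{r>s}2^{r-s}a_{s,r}$. Summing over $s\le t$ yields

$$S\le2\sum_{r=1}^T\Sigma_r .\tag{12}$$

*Under Assumption 2*, the factor in (9) is at most $1/4$. Thus $a_{s,r}\le4^{-(r-1-s)}\chi_r^2$, and

$$S\le8\sum_r\chi_r^2,\qquad S'\le1 .\tag{13}$$

*Under Assumption 1*, choose $\rho_0=1/(4\kappa)\le1/4$ and put $\Pi_{u,r}=\prod_{j=u}^rb_j$. Iterating (9) gives

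$$S'\le\sum_{s<T}\rho_0^{2(T-s)}\Pi_{s+1,T}.\tag{14}$$

For $S$, the same iteration would multiply $\chi_r^2$ by earlier factors $b_j$. We could not integrate these out, because the policy may react to them. We instead derive a bound in which each divergence is multiplied only by current and later factors.

Fix $1\le u<r$ and let $g=Q_uR_{u,r-1}(G_r-1)$. Then $\|g\|_u^2\le\rho_0^2a_{u,r}$ and $\|g\|_\infty\le\Pi_{u+1,r}$. Splitting at $G_u=2$ gives

$$a_{u-1,r}=\nu_{u-1}(G_u^2g^2)\le2\rho_0^2a_{u,r}+E_{u,r},\qquad E_{u,r}:=\nu_{u-1}\big(G_u^2g^2\mathbf 1\{G_u>2\}\big).$$

We have two bounds on the last term. By (9),

$$E_{u,r}\le a_{u-1,r}\le\rho_0^{2(r-u)}\Pi_{u,r}\chi_r^2 .$$

Since $G_u^2\le4(G_u-1)^2$ when $G_u>2$, also $E_{u,r}\le4\Pi_{u,r}^2\chi_u^2$. Their geometric mean gives

$$E_{u,r}\le2\rho_0^{r-u}\Pi_{u,r}^{3/2}\chi_u\chi_r\le\rho_0^{r-u}\big(\chi_r^2+\Pi_{u,r}^3\chi_u^2\big).$$

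Multiply the recursion by $2^{r-u+1}$, sum over $u$, and use $a_{r-1,r}=\chi_r^2$:

$$\Sigma_r\le2\chi_r^2+4\rho_0^2\Sigma_r+2\sum_{u<r}(2\rho_0)^{r-u}\big(\chi_r^2+\Pi_{u,r}^3\chi_u^2\big).$$

Since $\rho_0\le1/4$, rearranging and applying (12) gives

$$S\le12\sum_{1\le u\le r\le T}(2\rho_0)^{r-u}\,\Pi_{u,r}^3\,\chi_u^2 .\tag{15}$$

### C.3. Integration over Trajectories

Let $\mathcal R_i$ be the set where Assumption $i$ holds. By Lemma 5(a),

$$\bar Z_u-\bar Z_{u-1}=\int L_{u-1}^\alpha J_u\,\pi_\phi(d\xi_{u-1}\mid z_{0:u-1})\,d\bar\lambda_{u-1}\ge0 .$$

Fix $u\le r$. Bound $\mathbf 1_{\mathcal R_1}$ by $\prod_{j=u}^r\mathbf 1\{\sup|D_j|\le B\}$, whose $j$th factor depends only on $(z_{0:j-1},\xi_{j-1})$. Integrate the steps after $r$ using (6). Then integrate steps $r,\dots,u+1$ with the first integral bound in Lemma 5(b), and step $u$ with the second. This gives

$$\int_{\mathcal R_1}\Pi_{u,r}^3\chi_u^2\,d\Gamma\le\frac{e^{\eta\mathcal I^\star}\kappa^{r-u+1}}{\eta}\cdot\frac{\bar Z_u-\bar Z_{u-1}}{\bar Z_T}.$$

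In the same way, Lemma 5(c) gives

$$\int_{\mathcal R_2}\chi_u^2\,d\Gamma\le\frac{e^{\eta\mathcal I^\star}\kappa}{\eta}\cdot\frac{\bar Z_u-\bar Z_{u-1}}{\bar Z_T}.$$

Insert these bounds into (15) and (13). The sum over $r$ in (15) is geometric with ratio $2\rho_0\kappa=1/2$, and the sums over $u$ telescope. Since $\bar Z_T\le e^{\eta\mathcal I^\star}$,

$$\int_{\mathcal R}S\,d\Gamma\le\frac{32\kappa}\eta\,e^{\eta\mathcal I^\star}\Big(1-\frac1{\bar Z_T}\Big)\le32\kappa\,\frac{e^{\eta\mathcal I^\star}-1}\eta .$$

Lemma 5(b) also gives $\int_{\mathcal R_1}\Pi_{s+1,T}\,d\Gamma\le\kappa^{T-s}\bar Z_s/\bar Z_T\le\kappa^{T-s}$. By (13) and (14), $\int_{\mathcal R}S'\,d\Gamma\le2$.

Outside $\mathcal R$ we use $|d_M|\le\mathbb E_zW_T^\alpha+1\le2$. Lemma 6 and (3) now prove (5) with $C=1536\kappa$. ∎

## D. Proof of Theorem 4

### D.1. The Model

We take $n=1$. Larger $n$ is obtained by adding coordinates of pure noise. Let $K$ be the largest even integer not exceeding $e^I$, so $K\ge e^I/2$. Give $\Theta=\{1,\dots,K\}$ the uniform prior, take designs in $\{0,\dots,K\}$, and set

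$$m_t(\theta)=B\,\mathbf 1\{\theta=\xi_{t-1}\}.$$

Then $|D_t|\le B$, and Proposition 2 gives $\mathcal I^\star\le\log K\le I$ for every policy.

Let $T=K\ell$, with $\ell$ chosen below. The *scanning* policy uses design $i$ throughout the $i$th block of $\ell$ steps. Denote its normalizing constants relative to $\bar\lambda_T$ by $\bar Z_{\rm sc}$ and $\bar Z^M_{\rm sc}$, and put

$$\Delta_M=1-\bar Z^M_{\rm sc}/\bar Z_{\rm sc}\in[0,1].$$

The *idle* policy always uses design $0$, and both its constants equal one.

Our policy chooses between these two at the first step, scanning with probability $1/(1+\bar Z_{\rm sc})$. The scanning event has probability $1/2$ under $\Gamma$ and $(1-\Delta_M)/(2-\Delta_M)$ under $\Gamma^M$. Therefore

$$\|\Gamma^M-\Gamma\|_{\mathrm{TV}}\ge\Delta_M/4 .\tag{16}$$

It remains to bound $\Delta_M$, so we now consider only the scanning policy.

Let $\mathsf P_\theta$ be the probability law with density $\prod_tf_t(\theta)^\alpha$ relative to $\bar\lambda_T$, and let $\mathsf E_\theta$ be its expectation. Under it the outcomes are independent with variance $1/\alpha$. Let $\Lambda_i(j)$ be the sum of $Bx_t-B^2/2$ over the first $j$ steps of block $i$. Its increments have law $\mathcal N(\pm B^2/2,B^2/\alpha)$, with the positive sign exactly when $i=\theta$. The events

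$$\Omega_\theta=\{\Lambda_\theta(\ell)>0\text{ and }\Lambda_i(\ell)\le0\text{ for all }i\ne\theta\}$$

are disjoint, and $\mathsf P_\theta(\Omega_\theta)\to1$ as $\ell\to\infty$.

We have $\Delta_M=\bar Z_{\rm sc}^{-1}\int L_T^\alpha(1-\mathbb E_zW_T^\alpha)\,d\bar\lambda_T$, with a nonnegative integrand. Using $L_T\ge K^{-1}\prod_tf_t(\theta)$ on $\Omega_\theta$ and $\bar Z_{\rm sc}\le K^\eta$, we obtain

$$\Delta_M\ge\frac1K\sum_{\theta>K/2}\mathsf E_\theta\big[1-\mathbb E_zW_T^\alpha;\ \Omega_\theta\big].\tag{17}$$

### D.2. Counting False Alarms

Let $\tau_i$ be the first $j$ with $\Lambda_i(j)\ge\log K$. Say that block $i$ has an *alarm* if

$$\tau_i<\ell,\qquad\Lambda_i(\tau_i)\le\log K+1,\qquad\Lambda_i(\tau_i+1)-\Lambda_i(\tau_i)\in[1,2].$$

In that case, call step $\tau_i+1$ of the block its *alarm step*.

First consider an infinite walk with increments distributed as $\zeta\sim\mathcal N(B^2/2,B^2/\alpha)$. It crosses $\log K$ almost surely. Given the crossing time and the preceding position, its overshoot is distributed as $\zeta-a$ given $\zeta\ge a$, for some $a>0$. The normal law has increasing hazard rate, so the overshoot is at most one with probability at least $\mathbb P(0\le\zeta\le1)$. The next increment is independent. For large $\ell$, this walk therefore has an alarm with probability at least

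$$\tfrac12\,\mathbb P(0\le\zeta\le1)\,\mathbb P(1\le\zeta\le2).$$

Over the first $j$ steps, the density of the negative-drift walk relative to the positive-drift walk is $e^{-\alpha\Lambda_i(j)}$. At an alarm step this is at least $e^{-3}K^{-\alpha}$. Summing over the possible alarm times shows that a block $i\ne\theta$ has an alarm with $\mathsf P_\theta$-probability $a_K\ge c_1K^{-\alpha}$, where $c_1\in(0,1)$ depends only on $B$ and $\eta$.

Let $F$ count the alarms in the first $K/2$ blocks. For $\theta>K/2$, it has law $\mathrm{Binomial}(K/2,a_K)$ under $\mathsf P_\theta$, with mean at least $c_1K^\eta/2$. Put $c_2=\alpha\eta e^{-4}/40$, and increase $\ell$ until

$$K\,\mathsf P_\theta(\Omega_\theta^c)\le c_1c_2/8\quad\text{for all }\theta.\tag{18}$$

This choice does not depend on $M$ or on the kernels.

Take a trajectory in $\Omega_\theta$ with $\theta>K/2$, and an alarm step $t$ in a block $i\le K/2$. Just before this step, the posterior odds of hypothesis $i$ are

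$$\frac{e^{\Lambda_i(\tau_i)}}{\sum_{j<i}e^{\Lambda_j(\ell)}+K-i}\in[1,2e].$$

The function $G_t$ takes one value at $i$ and another elsewhere, and their ratio lies in $[e,e^2]$. Hence

$$G_t\le e^2,\qquad\chi_t^2\ge\frac{2e}{(1+2e)^2}(1-e^{-1})^2\ge\frac1{20}.\tag{19}$$

### D.3. Exact Moves

With exact moves, $W_T=\prod_tw_t$, where the $w_t$ are independent given $z$. Each is an average of $M$ independent values of $G_t$ under $\nu_{t-1}$, so $\mathbb E_zw_t^\alpha\le1$.

On $(0,e^2]$ we have $\omega''\ge\alpha\eta e^{-4}$, and $\omega(1)=\omega'(1)=0$. At each step satisfying (19),

$$1-\mathbb E_zw_t^\alpha=\mathbb E_z\,\omega(w_t)\ge\frac{\alpha\eta e^{-4}\chi_t^2}{2M}\ge\frac{c_2}M .$$

Thus $\mathbb E_zW_T^\alpha\le(1-c_2/M)^F$ on $\Omega_\theta$ for $\theta>K/2$. Note that $1-(1-c_2/M)^F\le K/M$ everywhere. By the binomial generating function, (18), and $1-e^{-u}\ge\frac12\min\{1,u\}$, each expectation in (17) is at least

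$$1-\Big(1-\frac{a_Kc_2}M\Big)^{K/2}-\frac KM\,\mathsf P_\theta(\Omega_\theta^c)\ge\frac{c_1c_2}4\min\Big\{1,\frac{K^\eta}M\Big\}-\frac{c_1c_2}{8M}\ge\frac{c_1c_2}8\min\Big\{1,\frac{K^\eta}M\Big\}.$$

Together with (16), (17) and $K\ge e^I/2$, this proves (i).

### D.4. Arbitrary Invariant Moves

We use the central limit theorem for unnormalized particle measures (Del Moral, 2004, Section 9.4). For a finite state space, positive weights, fixed kernels and multinomial resampling at every step, it states that

$$\sqrt M(W_T-1)\Rightarrow\mathcal N(0,\sigma^2),\qquad\sigma^2=\sum_{t<T}\|h_t\|_t^2 ,$$

with $h_t$ as in Appendix C. We have $1-\mathbb E_zW_T^\alpha=\mathbb E_z\,\omega(W_T)$, where $\omega\ge0$ and $\omega''(1)=\alpha\eta$. Fatou's lemma gives

$$\liminf_{M\to\infty}M(1-\mathbb E_zW_T^\alpha)\ge\alpha\eta\sigma^2/2 .$$

Next, $G_t-1=h_{t-1}-R_th_t$, and invariance implies $\rho_t\le1$. At each step satisfying (19), inequality (9) gives

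$$\tfrac1{20}\le\chi_t^2\le2\|h_{t-1}\|_{t-1}^2+2e^2\|h_t\|_t^2 .$$

Summing over the alarm steps shows that $\sigma^2\ge F/(40(1+e^2))$ on $\Omega_\theta$ for $\theta>K/2$. By (18), $\mathsf E_\theta[F;\Omega_\theta]\ge c_1K^\eta/4$. Applying Fatou's lemma in (17), we conclude that

$$\liminf_{M\to\infty}M\Delta_M\ge\frac{\alpha\eta\,c_1}{640(1+e^2)}\,K^\eta .$$

With (16), this proves (ii). ∎
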